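\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Sharp Precision of Classifier-Based Concept Drift Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concept drift is a change over time in the distribution that generates a data
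stream. One way to find it is to split a window at every candidate time, train a
classifier to tell the two parts apart, and report the split with the smallest
training error. Hinder, Vaquet and Hammer showed that this estimator is consistent
if the model class is PAC-learnable. We determine the order of its worst-case
error. If the class has VC dimension $d$ and sees a drift of size $\kappa$ in the
interior of the window, then with probability $1-\delta$ the estimator misplaces
$O(d/\kappa+\log(1/\delta)/\kappa^2)$ samples, once the window has length of order
$(d+\log(1/\delta))/\kappa^2$. Both terms and the window length are sharp up to
constants. The usual uniform convergence argument gives $d/\kappa^2$ in place of
$d/\kappa$. The gain comes from a new bound on how far empirical risk minimization
can exploit a block of wrongly labeled samples. We also replace PAC-learnability by
a condition that is necessary and sufficient for consistency on standard Borel
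spaces, the universal Glivenko--Cantelli property.
\end{abstract}

\section{Introduction}

Guarantees in machine learning usually rest on a data distribution that stays
fixed. Streams from sensors, markets or users rarely behave this way. Their
distribution moves, which is called concept drift~\cite{gama,lu}. A system that
monitors such a stream has to decide whether drift took place and, if so, when. The
second answer determines which of the stored samples are still valid.

Both tasks can be handed to a learning algorithm. For each candidate time, label
the earlier samples $0$ and the later ones $1$, and minimize the class-balanced
training error over a hypothesis class $\Hy$. A small error indicates drift, and
the candidate with the smallest error estimates its time. Hinder, Vaquet and
Hammer~\cite[Theorem~2]{hvh} proved that this works if $\Hy$ is PAC-learnable: the
fraction of samples between the true and the estimated time tends to zero. If $\Hy$
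also beats random guessing whenever that is possible, then every drift is
eventually detected.

This leaves open what the complexity of $\Hy$ costs. The classifier is trained and
scored on the same data, so it can make a wrong split look good by fitting the
samples that the split mislabels. Let $d$ be the VC dimension and $\kappa$ the size
of the drift as seen by $\Hy$. Moving the split by $m$ samples loses a signal of
order $m\kappa$, while $\Hy$ can overfit $m$ samples by order $\sqrt{md}$. The
classical analysis of such estimators~\cite{duembgen,hariz} compares these two
quantities, and so leads to an error of order $d/\kappa^2$ samples.

We show that the true cost is $d/\kappa$. The overfit $\sqrt{md}$ is not available,
because the same classifier also has to be optimal on the rest of the window. We
prove the error bound
\[
  O\Big(\frac{d}{\kappa}+\frac{\log(1/\delta)}{\kappa^2}\Big)
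\]
at confidence $1-\delta$, without further logarithms, and we prove matching lower
bounds. The second term cannot be avoided even when both distributions are known.
Hence, for $d\le 1/\kappa$, learning the classifier from the window itself costs
only a constant factor in accuracy. We also identify exactly the classes for which
the estimator is consistent. Some of them are not PAC-learnable.

Section~\ref{sec:setup} fixes the model and the estimator.
Section~\ref{sec:overview} reviews what is known about estimators of this kind, and
Section~\ref{sec:theo} states our results. The proofs are in the appendix.

\section{Problem Setup}
\label{sec:setup}

We use the model of~\cite{hvh}. A \emph{drift process} $(p_t,P_T)$ consists of a
distribution $P_T$ of time stamps in $\R$ and a Markov kernel $p_t$ from time to a
measurable space $\X$. It has \emph{drift} unless $p_t$ is the same for
$P_T$-almost all $t$. We write $W_-(t)=(-\infty,t]$ and $W_+(t)=(t,\infty)$, and
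$p_W$ for the law of a sample given that its time stamp lies in $W$.

A \emph{window} consists of $n$ independent draws from the process. We take $P_T$
to be free of atoms and list the draws as $(X_1,T_1),\dots,(X_n,T_n)$ with
$T_1<\dots<T_n$. Given the time stamps, the $X_i$ are independent with laws
$p_{T_i}$. The empirical measure of $X_{i+1},\dots,X_j$ is $\hat\mu_{i,j}$.

Throughout, $\Hy$ is a nonempty countable class of measurable maps
$h:\X\to\{0,1\}$. Countability only serves measurability. Nothing changes if every
hypothesis is the pointwise limit of a sequence from one countable subclass. For a
signed measure $\nu$ we put $\nu h=\int h\,\mathrm d\nu$ and
$\|\nu\|=\sup_{h\in\Hy}|\nu h|$.

\subsection{A Classifier-Based Scheme for Drift Detection}

Splitting after sample $j$ defines a classification task. The balanced training
error of $h$, that is, the mean of its two class-wise error rates, equals
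$\frac12-\frac12(\hat\mu_{j,n}-\hat\mu_{0,j})h$. Up to a factor of two, the
statistic of~\cite[Theorem~2]{hvh} is therefore
\[
  D_j=\sup_{h\in\Hy}\,(\hat\mu_{j,n}-\hat\mu_{0,j})h .
\]
Very short sub-windows are excluded. For an integer $b\ge1$, we call the split $j$
\emph{admissible} if $b\le j\le n-b$. The proof in~\cite{hvh} uses $b$ of order
$n^{3/4}$. We let $\hat k$ be any maximizer of $D_j$ among the admissible splits
and set $\hat t_0=T_{\hat k}$.

To raise alarms we use the empirical Rademacher complexity. With independent
uniform signs $\xi_\iota$ and $l=j-i$, let
\[
  \hat R_{i,j}=\E_\xi\sup_{h\in\Hy}\Big|\frac1l\sum_{\iota=i+1}^{j}\xi_\iota h(X_\iota)\Big|,
  \qquad
  \vartheta_{i,j}=2\hat R_{i,j}+3\sqrt{\frac{\log l}{l}} .
\]
There is an \emph{alarm} if $D_j>\vartheta_{0,j}+\vartheta_{j,n}$ for some
admissible $j$.

\subsection{Formal Setup and Research Question}

\paragraph{Question 1: ``Whether'':}
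An estimator is \emph{surely drift detecting} if, as $n\to\infty$, its alarm
probability tends to one under drift and to zero without drift. The class can only
respond to changes that affect one of its members.

\begin{definition}
Drift is \emph{visible} if $p_{W_+(t)}h>p_{W_-(t)}h$ for some $h\in\Hy$ and some
$t$ with $0<P_T(W_-(t))<1$.
\end{definition}

Under drift, $p_{W_-(t)}\ne p_{W_+(t)}$ for some $t$~\cite[Theorem~2]{conttime}. So
every drift is visible if for all $P\neq Q$ some $h\in\Hy$ has $Qh>Ph$. This is the
better-than-random assumption of~\cite{hvh}.

\paragraph{Question 2: ``When'':}
The process has a \emph{single abrupt drift} if $p_t=P$ for $t\le t_0$ and $p_t=Q$
for $t>t_0$, where $0<P_T(W_-(t_0))<1$. We write
\[
  k=\#\{i:T_i\le t_0\},\qquad \kappa=\sup_{h\in\Hy}\,(Q-P)h .
\]
Such a drift is visible if and only if $\kappa>0$.

\begin{definition}
The \emph{precision} of $\hat t_0$ is one minus the $P_T$-mass between $t_0$ and
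$\hat t_0$. An estimator is \emph{precise} if its precision tends to one in
probability for every visible single abrupt drift.
\end{definition}

It is enough to study the number $|\hat k-k|$ of misplaced samples, because for all
$r,u\ge0$
\begin{equation}\label{eq:convert}
  \P\Big[\,|\hat k-k|\le r\ \text{ and }\ \text{precision}<1-\frac{2r+8u}{n}\Big]\le 2e^{-u}.
\end{equation}
Indeed, on this event one of the two intervals of mass $(2r+8u)/n$ adjacent to
$t_0$ exists and contains at most $r$ time stamps. Chernoff's bound gives
probability at most $e^{-u}$ for each of them.

We ask for which classes the estimator answers both questions, and how large
$|\hat k-k|$ is in terms of $\kappa$ and the VC dimension.

\section{Similarity Estimators}
\label{sec:overview}

Several familiar similarities have the form $D_j$. Half-lines and their complements
give the Kolmogorov--Smirnov distance. Unions of the cells of a fixed binning give
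the total variation distance between histograms. For general classes of sets,
Kifer, Ben-David and Gehrke~\cite{kifer} obtained finite-sample guarantees for
detection in streams from the VC dimension.

Localization by maximizing such a statistic was studied by
Carlstein~\cite{carlstein}. D\"umbgen~\cite{duembgen} treated seminorms that are
dominated by a fixed VC class, with the weights $\sqrt{j(n-j)}$. He obtained an
error of $O_\P(\kappa^{-2})$ samples, with an unspecified dependence on the class.
Ferger~\cite{ferger} proved tail bounds for related estimators. Ben Hariz, Wylie and
Zhang~\cite{hariz} allowed dependent data and classes with finite bracketing
numbers. For half-lines, Madrid Padilla et al.~\cite{padilla} gave finite-sample
bounds that cover several changes. Anastasiou and Fryzlewicz~\cite{af} point out
that their consistency result for several changes extends to VC classes.
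Table~\ref{tab:summary} compares the guarantees, and~\cite{song} is a recent survey.

\begin{table}[t]
\centering
\caption{Number of misplaced samples for one drift in the interior of the window.
Rows two to four concern weighted versions of $D_j$. Row five is what the classical
argument, inequality~\eqref{eq:crude} below, gives when $d$ is tracked.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Class & $|\hat k-k|$\\
\midrule
Hinder et al.~\cite{hvh} & fixed VC class & $o_\P(n)$\\
D\"umbgen~\cite{duembgen} & fixed VC class & $O_\P(\kappa^{-2})$\\
Ben Hariz et al.~\cite{hariz} & finite bracketing numbers & $O_\P(1)$ for fixed $P,Q$\\
Madrid Padilla et al.~\cite{padilla} & half-lines & $O(\kappa^{-2}\log n)$\\
Uniform convergence & VC dimension $d$ & $O(d/\kappa^2+\log(1/\delta)/\kappa^2)$\\
\midrule
Theorems~\ref{thm:main} and~\ref{thm:lower} & VC dimension $d$ & $\Theta(d/\kappa+\log(1/\delta)/\kappa^2)$\\
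\bottomrule
\end{tabular}
\end{table}

Another line of work changes the estimator so that the model is scored on data it
has not seen. This is done by out-of-bag predictions~\cite{londschien}, sample
splitting~\cite{kanrar} or cross-fitting~\cite{qian}. Qian et al.~\cite{qian} show
that in-sample scores can mislocate a change when the model is flexible. We keep
the in-sample estimator and determine the size of this effect for VC classes.

\section{Theoretical Analysis}
\label{sec:theo}

We first characterize the classes for which the estimator works. We then turn to
the main result, its error for learnable classes.

\paragraph{General models:}
A class is \emph{universal Glivenko--Cantelli} if, for every probability measure
$\mu$, the empirical measures of an i.i.d.\ sequence from $\mu$ converge to $\mu$
in $\|\cdot\|$ almost surely. The speed may depend on $\mu$. PAC-learnable classes
have this property. So does the class of all finite subsets of $\mathbb N$, whose
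VC dimension is infinite.

\begin{theorem}\label{thm:gc}
Let $b\to\infty$ and $b/n\to0$.
\begin{enumerate}
\item[(a)] Let $\Hy$ be universal Glivenko--Cantelli. For every visible single
abrupt drift, $\hat k-k=O_\P(1)$ and the precision is $1-O_\P(1/n)$. The alarm
probability tends to one for every visible drift. It tends to zero if there is no
drift, or a single abrupt drift that is not visible.
\item[(b)] Let $\X$ be a standard Borel space and suppose that $\Hy$ is not
universal Glivenko--Cantelli. Then there are $P,Q$ with $\kappa=1$ such that, for
every process with $p_t\in\{P,Q\}$, the class almost surely shatters the window. In
particular $D_j=1$ for all $j$. No rule that uses only the time stamps and the set
$\{(h(X_1),\dots,h(X_n)):h\in\Hy\}$ is precise or surely drift detecting.
\end{enumerate}
\end{theorem}

Part~(a) gives both conclusions of~\cite[Theorem~2]{hvh} under a weaker
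hypothesis, and part~(b) shows that it cannot be weakened further. For weighted
statistics on standard Borel spaces, the rate in~(a) also follows by
combining~\cite[Corollary~2]{hariz} with van Handel's description of universal
Glivenko--Cantelli classes~\cite{vanhandel}. Our proof of~(b) rests on that
description.

\paragraph{Learnable models:}
The next two theorems are conditional on the time stamps. Thus $k$ is fixed, and
$X_1,\dots,X_k\sim P$ and $X_{k+1},\dots,X_n\sim Q$ are independent.

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1/2]$ there is a constant $C_\theta$ with the following
property. Let $\Hy$ have VC dimension at most $d$, where $d\ge1$. Let $\kappa>0$,
$0<\delta\le1/2$, $\theta n\le k\le(1-\theta)n$ and
\begin{equation}\label{eq:size}
  C_\theta\,\frac{d+\log(1/\delta)}{\kappa^2}\le b\le\theta n .
\end{equation}
Then, with probability at least $1-\delta$, every admissible $j$ with $D_j\ge D_k$,
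and in particular $j=\hat k$, satisfies
\[
  |j-k|\le C_\theta\Big(\frac d\kappa+\frac{\log(1/\delta)}{\kappa^2}\Big).
\]
The same holds for the weighted statistics $(j(n-j))^\gamma D_j$ with
$0\le\gamma\le1/2$.
\end{theorem}

There is no assumption on $P$ and $Q$ other than $\kappa>0$. In particular, the
best classifier need not be unique and no margin condition is used. The choice
$\gamma=1/2$ gives the weights of~\cite{duembgen,padilla}. Two-sided statistics are
covered by adding complements to $\Hy$, which raises the VC dimension to at most
$2d+1$. In the terms of~\cite{hvh} the result reads as follows.

\begin{corollary}\label{cor:precision}
Let $\Hy$, $\kappa$ and $\delta$ be as in Theorem~\ref{thm:main}, and let
$2\theta\le P_T(W_-(t_0))\le1-2\theta$. After enlarging $C_\theta$,
condition~\eqref{eq:size} implies that, with probability at least $1-\delta$, the
precision is at least
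\[
  1-\frac{C_\theta}{n}\Big(\frac d\kappa+\frac{\log(1/\delta)}{\kappa^2}\Big).
\]
\end{corollary}

Theorem~\ref{thm:main} comes from a statement about empirical risk minimization.
In it, the $Z_i$ stand for correctly labeled samples and the $Y_j$ for samples from
the same distribution that carry the wrong label. The offset $a$ collects all other
data. The score at the wrong split is $\phi$, and the score at the true split is a
multiple of $\phi-\alpha\chi$.

\begin{proposition}\label{prop:key}
Let $\Hy$ have VC dimension at most $d$, where $d\ge1$. Let $R\ge1$ be an integer,
$\rho,\alpha\in[0,R]$, and let $a:\Hy\to\R$ be bounded. For $1\le m\le N$, let
$Z_1,\dots,Z_N,Y_1,\dots,Y_m$ be i.i.d.\ with law $Q$, and put
\[
  \phi(h)=a(h)+\sum_{i=1}^N h(Z_i)-\rho\sum_{j=1}^m h(Y_j),\qquad
  \chi(h)=\frac mN\sum_{i=1}^N h(Z_i)-\sum_{j=1}^m h(Y_j).
\]
Then $\Delta=\sup_\Hy\phi-\sup_\Hy(\phi-\alpha\chi)$ satisfies, for all $u>0$,
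\[
  \P\Big[\Delta>C_R\big(d+m\sqrt{d/N}+\sqrt{mu}\big)\Big]\le3e^{-u},
\]
where $C_R$ depends only on $R$.
\end{proposition}

The direct estimate $\Delta\le\alpha\sup\chi$ has order $\sqrt{md}$. The proposition
replaces this by $d+m\sqrt{d/N}$, which is much smaller for $d\ll m\ll N$. Apart
from $O(d)$ memorized samples, the short block is overfitted only at the rate
$\sqrt{d/N}$ of the long one.

The proof replaces the best classifier by a Gibbs distribution with inverse
temperature of order $\log(N/d)$, as in the exponential mechanism~\cite{mt}. This
costs $O(d)$. A wrongly labeled sample then matters only if the vote of the Gibbs
distribution on it is nearly tied. The known link between generalization and
stability~\cite{ssss} shows that few votes can be overturned by a \emph{correct}
label. The main work is to transfer this to votes that a \emph{wrong} label can
overturn, which lie on the other side of the tie. We do so by alternating between
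leaving out one sample and a margin bound in the style of Schapire et
al.~\cite{sfbl}. A related asymptotic phenomenon, that near-minimizers of the
empirical risk lie close together, was found by Caponnetto and Rakhlin~\cite{cr}.

\paragraph{Lower bounds:}
Both terms in Theorem~\ref{thm:main} are needed, and so is the window length.

\begin{theorem}\label{thm:lower}
Let $0<\kappa\le1/2$. In each part, $P$ and $Q$ satisfy $\sup_h(Q-P)h=\kappa$.
\begin{enumerate}
\item[(a)] There is an absolute constant $s_0$ such that the following holds for
$s\ge s_0$. Let $\Hy$ be a class on $\R$ that contains all unions of at most $s$
closed intervals with rational endpoints. Let $n\ge12800\,s/\kappa$, $b\le n/4$ and
$k=\lfloor n/2\rfloor$. For some $P,Q$, with probability at least $1/8$, every
maximizer $\hat k$ satisfies $\hat k-k>s/(6400\kappa)$.
\item[(b)] Let $\Hy$ contain a nonconstant classifier, and let $0<\delta\le1/10$
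and $n\ge2\log(1/\delta)/\kappa^2$. There are $P,Q$ such that every estimator of
$k$, for some $k\in[n/4,3n/4]$, errs by at least $\log(1/\delta)/(36\kappa^2)$ with
probability larger than $\delta$.
\item[(c)] For every $d\ge1$ there is a class of VC dimension at most $d$ such
that, if $6\le n\le d/(16\kappa^2)$, every estimator of $k$, for some $P,Q$ and
$k\in[n/4,3n/4]$, errs by at least $n/8$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

Unions of at most $s$ intervals have VC dimension $2s$, and for bounded $d$ the
term in~(b) dominates. So for $\theta=1/4$, $\kappa\le1/2$ and $\delta\le1/10$,
everywhere in the range~\eqref{eq:size}, the worst-case error of $\hat k$ at
confidence $1-\delta$ is
\[
  \Theta\Big(\frac d\kappa+\frac{\log(1/\delta)}{\kappa^2}\Big)
\]
with absolute constants. Part~(a) covers decision trees on the line with $2s+1$
leaves. Through the map $x\mapsto(x,x^2,\dots,x^{2s})$ it also covers linear
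classifiers in $\R^{2s}$.

\begin{remark}
Parts~(b) and~(c) hold for all estimators, whereas part~(a) concerns $\hat k$ only.
By~(b), if $d\kappa\le\log(1/\delta)$, then in the range~\eqref{eq:size} no method
improves on the worst-case error of $\hat k$ by more than a constant factor. This
includes methods that use held-out data. By~(c), the transition is abrupt. For
$d\ge1/\kappa$ and fixed $\delta$, enlarging the window by a constant factor around
$d/\kappa^2$ takes the worst-case error from order $n$ to order $\kappa n$.
\end{remark}

\section{Conclusion}

We analyzed drift detection by the training error of a classifier. On standard
Borel spaces the method is precise exactly for universal Glivenko--Cantelli
classes. For VC dimension $d$, using the same data for training and scoring costs
order $d/\kappa$ misplaced samples in the worst case. This is smaller by a factor
$\kappa$ than uniform convergence suggests. Our error bounds concern one abrupt
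drift in the interior of the window, and the constant $C_\theta$ from our proof
grows exponentially in $1/\theta$. We do not determine the sharp behavior for drift
near the ends of the window, or for dependent samples.

\appendix
\section{Proofs}

Reversing the order of the window and replacing every $h$ by $1-h$ turns $D_j$ into
$D_{n-j}$ and $k$ into $n-k$. It preserves $\kappa$, the VC dimension and the
Glivenko--Cantelli property. In the upper bounds it is therefore enough to treat
splits to the right of $k$.

\subsection{A proof of Theorem~\ref{thm:gc}}

For a single abrupt drift and $0\le m<n-k$, define
\[
  G_m=(k+m)D_{k+m}-kD_k .
\]
Then $D_{k+m}\ge D_k$ if and only if $G_m\ge mD_k$. From
$n\hat\mu_{0,n}=j\hat\mu_{0,j}+(n-j)\hat\mu_{j,n}$ we get
\begin{equation}\label{eq:center}
  jD_j=n\sup_{h\in\Hy}\,(\hat\mu_{j,n}-\hat\mu_{0,n})h ,
\end{equation}
and hence, for $m\ge1$,
\begin{equation}\label{eq:crude}
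  G_m\le n\,\|\hat\mu_{k+m,n}-\hat\mu_{k,n}\|
  =\frac{nm}{n-k}\,\|\hat\mu_{k+m,n}-\hat\mu_{k,k+m}\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gc}]
\textbf{Step 1: Localization.}
Let $\kappa>0$ and fix $\theta>0$ with $\theta<P_T(W_-(t_0))<1-\theta$. With
probability tending to one, $\theta n\le k\le(1-\theta)n$. We condition on such
time stamps. Put $x=\theta\kappa/8$ and let $\delta>0$. By the Glivenko--Cantelli
property there is an $r\ge1$ such that, for $\mu\in\{P,Q\}$ and with probability at
least $1-\delta/4$, all empirical measures of the first $l\ge r$ terms of an
i.i.d.\ sequence from $\mu$ are within $x$ of $\mu$.

Apply this to the samples before and after the drift, each read from both ends. For
large $n$ we have $r\le b\le\theta n$. So with probability at least $1-\delta$ we
have $D_k\ge\kappa-2x$ and, by~\eqref{eq:crude},
\[
  G_m\le 2xm/\theta=m\kappa/4<mD_k\qquad(r\le m\le n-k-b),
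\]
together with the mirrored statement. Thus $|\hat k-k|<r$. The claim on the
precision follows from~\eqref{eq:convert}.

\textbf{Step 2: Detection.}
Condition on the time stamps. Let $\bar\mu_{i,j}$ be the expectation of
$\hat\mu_{i,j}$, and let $l=j-i$. By symmetrization,
$\|\hat\mu_{i,j}-\bar\mu_{i,j}\|-2\hat R_{i,j}$ has nonpositive expectation.
Replacing one sample changes it by at most $3/l$. McDiarmid's inequality gives
$\P[\|\hat\mu_{i,j}-\bar\mu_{i,j}\|>\vartheta_{i,j}]\le l^{-2}$.

Without drift, $\bar\mu_{j,n}-\bar\mu_{0,j}$ is zero. For a single abrupt drift it
is a positive multiple of $Q-P$, so it is nonpositive on $\Hy$ if $\kappa\le0$. In
both cases the alarm probability is at most $2\sum_{l\ge b}l^{-2}\to0$.

Now let the drift be visible at $t$, and condition only on $j=\#\{i:T_i\le t\}$.
This split is admissible with probability tending to one. Up to their order, the
two sub-windows are i.i.d.\ samples from $p_{W_-(t)}$ and $p_{W_+(t)}$. So $D_j$
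converges in probability to a positive number. For an i.i.d.\ sample of size $l$
from $\mu$, desymmetrization gives $\E\hat R\le2\E\|\hat\mu-\mu\|+l^{-1/2}\to0$.
Hence $\vartheta_{0,j}+\vartheta_{j,n}\to0$ in probability. This completes~(a).

\textbf{Step 3: Necessity.}
We use the following result of van Handel~\cite[Theorems~1.3 and~A.1, see also
Section~3.1]{vanhandel}. If a countable class of sets in a standard Borel space is
not universal Glivenko--Cantelli, then it contains a sequence $h_1,h_2,\dots$ that
is i.i.d.\ and nondegenerate under some probability measure $\mu$.

Let $P=\mu(\,\cdot\mid h_1=0)$ and $Q=\mu(\,\cdot\mid h_1=1)$, so that $\kappa=1$.
If $p_t\in\{P,Q\}$ for all $t$, then the variables $h_l(X_i)$ with $l\ge2$ and
$i\le n$ are i.i.d.\ and nondegenerate. Almost surely, every vector in $\{0,1\}^n$
therefore occurs as $(h_l(X_i))_{i\le n}$ for some $l$. For fixed $P_T$, the input
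of a rule as in~(b) thus has the same law for every $t_0$, and also for
$p_t\equiv P$. Such a rule can neither locate nor detect the drift.
\end{proof}

\subsection{A proof of Proposition~\ref{prop:key}}

Write $\hat Q_l$ for the empirical measure of i.i.d.\ samples $Z_1,\dots,Z_l$ from
$Q$. We use three standard facts about a class of VC dimension at most $d$.
\begin{itemize}
\item[(F1)] For an absolute constant $C_0$ we have
$\E\|\hat Q_l-Q\|\le C_0\sqrt{d/l}$. Moreover,
$\|\hat Q_l-Q\|\le C_0\sqrt{d/l}+\sqrt{u/l}$ with probability at least
$1-e^{-u}$~\cite[Chapters~6 and~13]{blm}.
\item[(F2)] The class has at most $(el/d)^d$ restrictions to any $l\ge d$ points
(Sauer's lemma).
\item[(F3)] For $0<\eta\le1$, the class contains an $\eta$-net in $L^1(Q)$ with at
most $e(d+1)(2e/\eta)^d$ elements~\cite{haussler}.
\end{itemize}
The first lemma controls the error of passing to a net. It is a form of
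symmetrization with a large ghost sample, as in~\cite{devroye}.

\begin{lemma}\label{lem:ghost}
Let $\F$ be a countable class of $\{0,1\}$-valued functions with $Qf\le\eta$ for
all $f\in\F$. Let $K\ge3$ be an integer, and suppose that $\F$ has at most $\Pi$
restrictions to any $Kl$ points. Then
\[
  \E\exp\Big((\log K-1)\sup_{f\in\F}\sum_{i=1}^l f(Z_i)\Big)\le\Pi\,e^{Kl\eta}.
\]
\end{lemma}

\begin{proof}
Take an i.i.d.\ array $(Z_{ic})_{i\le l,\,c\le K}$ with first column $Z_{i1}=Z_i$,
and put
\[
  V_f=\log K\sum_i f(Z_{i1})-\sum_{i,c}f(Z_{ic}).
\]
Given the first column, the expectation of $V_f$ is at least
$(\log K-1)\sum_i f(Z_i)-Kl\eta$. By Jensen's inequality it suffices to show
$\E\sup_f e^{V_f}\le\Pi$.

This expectation does not change if, in the first sum, $Z_{i1}$ is replaced by
$Z_{ic_i}$ with independent uniform indices $c_i$. Given the array, at most $\Pi$
functions need to be considered. For each of them, the average of
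$K^{\sum_i f(Z_{ic_i})}$ over the indices is at most
$\prod_i(1+\sum_c f(Z_{ic}))\le\exp(\sum_{i,c}f(Z_{ic}))$. So each contributes at
most one.
\end{proof}

For $\beta\ge1$, $s\in\R$ and $v\in[0,1]$, define
\[
  \sigma_s(v)=\frac{e^{\beta s}v}{1-v+e^{\beta s}v},\qquad
  f_s=\sigma_{1-s}-\sigma_{-s}.
\]
The map $\sigma_s$ adds $\beta s$ to the log-odds of $v$. It increases in $s$,
$\sigma_0$ is the identity, and $\sigma_s\circ\sigma_{s'}=\sigma_{s+s'}$. Hence
\begin{equation}\label{eq:shift}
  0\le f_s\le1,\qquad f_s\circ\sigma_1=f_{s-1},\qquad
  \sum_{s=1}^R f_s=\sigma_0-\sigma_{-R}.
\end{equation}
The second lemma is a relative margin bound. The idea of sampling from a convex
combination is taken from~\cite{sfbl}.

\begin{lemma}\label{lem:margin}
Let $\G$ be a finite set of classifiers, $1\le s\le R$ and
$J=\lceil2e^{3R\beta}\rceil$. Then
\[
  \E\sup_{q\in\operatorname{conv}\G}(Q-6\hat Q_l)(f_s\circ q)\le\frac{4J\log|\G|}{l}.
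\]
\end{lemma}

\begin{proof}
Both $c_0=e^{-\beta s}$ and $c_1=e^{\beta(1-s)}$ lie in $[e^{-R\beta},1]$, and
$c_1-c_0\ge c_0$. Therefore
\[
  f_s(v)=\frac{(c_1-c_0)\,v(1-v)}{(1-v+c_0v)(1-v+c_1v)}\ge e^{-R\beta}v(1-v).
\]
For $0<c\le1$, the second derivative of $v\mapsto cv/(1-v+cv)$ is
$2c(1-c)/(1-v+cv)^3$, which lies in $[0,2c^{-2}]$. So $|f_s''|\le2e^{2R\beta}$. If
$\bar v$ is the mean of $J$ independent Bernoulli variables with parameter $v$,
Taylor's formula gives
\begin{equation}\label{eq:bernstein}
  |\E f_s(\bar v)-f_s(v)|\le e^{2R\beta}\,\frac{v(1-v)}{J}\le\frac12f_s(v).
\end{equation}

Let $\Gamma$ be the maximum of $(Q-2\hat Q_l)(f_s\circ\bar q)$ over the at most
$|\G|^J$ functions $\bar q=(g_1+\dots+g_J)/J$ with $g_1,\dots,g_J\in\G$. Given
$q\in\operatorname{conv}\G$, draw $g_1,\dots,g_J$ independently according to the
weights of $q$, and write $\E'$ for the average over this draw.
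By~\eqref{eq:bernstein},
$\frac12f_s\circ q\le\E'(f_s\circ\bar q)\le\frac32f_s\circ q$ pointwise. Thus
\[
  (Q-6\hat Q_l)(f_s\circ q)\le\E'(2Q-4\hat Q_l)(f_s\circ\bar q)\le2\Gamma .
\]
Every $F$ with values in $[0,1]$ satisfies $e^{-F}\le1-F/2$, and so
$\E\exp(\frac l2(Q-2\hat Q_l)F)\le1$. Summing over $\bar q$ and applying Jensen's
inequality yields $\E\Gamma\le2J\log|\G|/l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Here $C$ denotes constants that depend only on $R$. Put
\[
  L=\log(N/d),\qquad\varepsilon=\sqrt{d/N},\qquad\beta=\frac{L}{12R}.
\]
Since $|\chi|\le m$, we have $|\Delta|\le Rm$. The claim is therefore trivial if
$u>m$. It is also trivial if $L<12R$, because then $m\le N\le e^{12R}d$. So assume
$u\le m$ and $L\ge12R$. Then $\beta\ge1$ and $N\ge2R$.

In both $\phi$ and $\phi-\alpha\chi$, every $h(Z_i)$ and every $h(Y_j)$ has a
coefficient of absolute value at most $R$.

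\textbf{Step 1: Reduction to a finite class.}
Let $K=\lceil N/d\rceil$ and $\eta=d/(2KN)$. By~(F3) there is a map $h\mapsto g_h$
from $\Hy$ onto a subset $\G\subset\Hy$ with $Q|h-g_h|\le\eta$ and
$\log|\G|\le CdL$. It does not depend on the samples. Let
\[
  \Xi=\sup_{h\in\Hy}\Big(\sum_{i}|h-g_h|(Z_i)+\sum_j|h-g_h|(Y_j)\Big).
\]
Apply Lemma~\ref{lem:ghost} to the functions $|h-g_h|$, with $l=N+m\le2N$. Here
$Kl\eta\le d$, and by~(F2) we can take $\Pi=(2eKN/d)^{2d}\le e^{CdL}$. Since
$\log K-1\ge L/2$, Markov's inequality shows that, with probability at least
$1-e^{-u}$,
\[
  \Xi\le C(d+u)\le C(d+\sqrt{mu}).
\]

Give $g\in\G$ the offset $\sup\{a(h):g_h=g\}$. Passing from $\Hy$ to $\G$ with this
offset changes each of the two suprema in $\Delta$ by at most $R\,\Xi$. Next, split
$\G$ into $\{g:Qg\le1/2\}$ and $\{g:Qg>1/2\}$. The value of $\Delta$ for $\G$ is at
most its value for a part in which $\phi$ attains its maximum.

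It therefore suffices to consider a fixed finite class $\G\subset\Hy$ with
\begin{equation}\label{eq:finite}
  \log|\G|\le CdL,\qquad |Qg-Qg'|\le\tfrac12\quad\text{for all }g,g'\in\G,
\end{equation}
and an arbitrary offset $a$, and to prove for it that
\begin{equation}\label{eq:goal}
  \P\big[\Delta>C(d+m\varepsilon+\sqrt{mu})\big]\le e^{-u}.
\end{equation}
From now on $\Delta$ refers to this class.

\textbf{Step 2: Tilting.}
Fix $\lambda\ge0$ and put $\tau=2R\lambda$. Let $\tE$ be the expectation under the
law with density $e^{\lambda\Delta}/\E e^{\lambda\Delta}$. We will show that
\begin{equation}\label{eq:tilted}
  \tE\Delta\le C(d+m\varepsilon+m\lambda).
\end{equation}
The left side is the derivative of $\log\E e^{\lambda\Delta}$. Integration then
gives $\log\E e^{\lambda\Delta}\le C\lambda(d+m\varepsilon)+Cm\lambda^2/2$, and
Chernoff's bound gives~\eqref{eq:goal}.

Replacing one sample changes $\Delta$ by at most $2R$. Under the tilted law, the
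conditional distribution of one sample given all the others thus has density at
least $e^{-\tau}$ with respect to $Q$. So it is within $\tau$ of $Q$ in total
variation. We record three properties, for bounded measurable functions $\Phi$ of
the samples.
\begin{itemize}
\item[(T1)] If replacing a certain sample changes $\Phi$ by at most $c$, then
integrating that argument of $\Phi$ against $Q$ changes $\tE\Phi$ by at most
$c\tau$.
\item[(T2)] If $\Phi$ depends only on $Z_1,\dots,Z_i$ and replacing any one of them
changes it by at most $c/i$, then $\tE\Phi\le\E\Phi+c\tau$. This follows by
applying~(T1) $i$ times.
\item[(T3)] The tilted law is invariant under permutations of $Z_1,\dots,Z_N$,
because $\Delta$ is.
\end{itemize}
By~(F1) and~(T2),
\begin{equation}\label{eq:unif}
  \tE\|\hat Q_i-Q\|\le C\varepsilon+\tau\qquad(N/2\le i\le N).
\end{equation}

\textbf{Step 3: Smoothing.}
The \emph{vote} of a distribution $\pi$ on $\G$ is the function
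$\sum_g\pi(g)\,g\in\operatorname{conv}\G$. Let $\pi(g)\propto e^{\beta\phi(g)}$, and
let $q$ be its vote. The entropy of $\pi$ is at most $\log|\G|$, so
\[
  \max_\G\phi\le\frac1\beta\log\sum_g e^{\beta\phi(g)}
  \le\sum_g\pi(g)\phi(g)+\frac{\log|\G|}{\beta}.
\]
The last term is at most $Cd$. The maximum of $\phi-\alpha\chi$ is at least its
$\pi$-average. Hence
\[
  \Delta\le Cd+\alpha\sum_g\pi(g)\chi(g)
  =Cd+\alpha m(\hat Q_N-Q)q+\alpha\sum_{j=1}^m\big(Qq-q(Y_j)\big).
\]
In view of~\eqref{eq:unif}, the bound~\eqref{eq:tilted} follows once we show, for
each $j$, that
\begin{equation}\label{eq:onepoint}
  \tE\big[Qq-q(Y_j)\big]\le C(\varepsilon+\tau).
\end{equation}

\textbf{Step 4: Leaving out samples.}
Suppose that a distribution on $\G$ with vote $w$ is reweighted by
$e^{\beta s g(x)}$ for some point $x$. The new vote $w'$ satisfies
\begin{equation}\label{eq:update}
  w'(x)=\sigma_s(w(x)),\qquad |Qw'-Qw|\le\tfrac12|w'(x)-w(x)|.
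\end{equation}
The first identity is immediate. For the second, note that reweighting does not
alter the conditional distributions given $g(x)$. So the two distributions are at
total variation distance $|w'(x)-w(x)|$. By~\eqref{eq:finite}, the values $Qg$ lie
in an interval of length $1/2$.

Fix $j$. For $0\le i\le N$, let $q_i$ be the vote of the distribution proportional
to
\[
  \exp\Big(\beta\Big[a(g)+\sum_{l\le i}g(Z_l)-\rho\sum_{j'\ne j}g(Y_{j'})\Big]\Big),
\]
and define
\[
  A(i,s)=\tE\,Q(f_s\circ q_i).
\]
The function $q_i$ does not involve $Y_j$ or $Z_{i+1},\dots,Z_N$, and it is
symmetric in $Z_1,\dots,Z_i$. By~(T3) and~\eqref{eq:update}, for $i\ge1$ and every
continuous $f:[0,1]\to\R$,
\begin{equation}\label{eq:loo}
  \tE\,\hat Q_i(f\circ q_i)=\tE f(q_i(Z_i))=\tE\,(f\circ\sigma_1)(q_{i-1}(Z_i)).
\end{equation}

The vote $q$ arises from $q_N$ by reweighting with $e^{-\beta\rho g(Y_j)}$. Since
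$0\le\rho\le R$, \eqref{eq:update} gives
\[
  Qq-q(Y_j)\le Qq_N-q_N(Y_j)+\tfrac32(\sigma_0-\sigma_{-R})(q_N(Y_j)).
\]
We integrate out $Y_j$ using~(T1) and apply~\eqref{eq:shift}:
\begin{equation}\label{eq:sumA}
  \tE\big[Qq-q(Y_j)\big]\le\tfrac52\tau+\tfrac32\sum_{s=1}^R A(N,s).
\end{equation}

\textbf{Step 5: Votes that a correct label overturns.}
Let $N/2\le i\le N$. By~\eqref{eq:update} with $s=1$,
\[
  q_i(Z_i)-Qq_i\ge q_{i-1}(Z_i)-Qq_{i-1}+\tfrac12f_0(q_{i-1}(Z_i)).
\]
By~\eqref{eq:loo} and~\eqref{eq:unif}, the tilted expectation of the left side is
$\tE(\hat Q_i-Q)q_i\le C\varepsilon+\tau$. By~(T1), applied to $Z_i$, that of the
right side is at least $\frac12A(i-1,0)-\frac32\tau$. Therefore
\begin{equation}\label{eq:base}
  A(i-1,0)\le C(\varepsilon+\tau).
\end{equation}

\textbf{Step 6: Votes that a wrong label overturns.}
Let $N/2\le i\le N$ and $1\le s\le R$. By the choice of $\beta$, the number $J$ in
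Lemma~\ref{lem:margin} is at most $3(N/d)^{1/4}$. For $l=i$, the bound in that
lemma is thus at most $CL(d/N)^{3/4}\le C\varepsilon$. The supremum in the lemma
depends only on $Z_1,\dots,Z_i$, and it changes by at most $6/i$ when one of them
is replaced. By~(T2), its tilted expectation is at most $C\varepsilon+6\tau$. As
$q_i\in\operatorname{conv}\G$, we obtain
\begin{align*}
  A(i,s)&\le6\,\tE\,\hat Q_i(f_s\circ q_i)+C(\varepsilon+\tau)\\
  &=6\,\tE f_{s-1}(q_{i-1}(Z_i))+C(\varepsilon+\tau)
    &&\text{by~\eqref{eq:loo} and~\eqref{eq:shift}}\\
  &\le6A(i-1,s-1)+C(\varepsilon+\tau)&&\text{by~(T1).}
\end{align*}
Starting from $A(N,s)$, we apply this $s$ times and then use~\eqref{eq:base} for
$A(N-s,0)$. All values of $i$ that occur are at least $N-R+1\ge N/2$. This gives
$A(N,s)\le C(\varepsilon+\tau)$ for $1\le s\le R$. With~\eqref{eq:sumA} we
obtain~\eqref{eq:onepoint}, which completes the proof.
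\end{proof}

\subsection{A proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:precision}}

A union bound over the individual splits would lose a logarithm. The next lemma
avoids this.

\begin{lemma}\label{lem:max}
Let $0\le M<n-k$, $A\ge0$ and $B>0$. If $\P[G_M>A+B\sqrt u]\le3e^{-u}$ for all
$u>0$, then $\P[\max_{m\le M}G_m>A+2B\sqrt u]\le3e^{-u}$ for all $u>0$.
\end{lemma}

\begin{proof}
For $k\le j<n$, let $\mathcal A_j$ consist of the events that are invariant under
permutations of $X_{j+1},\dots,X_n$. These $\sigma$-fields increase with $j$, and
$\hat\mu_{0,n}h$ is $\mathcal A_k$-measurable. By exchangeability,
$(\hat\mu_{j,n}h)_{k\le j<n}$ is a martingale for every $h$. A countable supremum of
uniformly bounded martingales is a submartingale, so by~\eqref{eq:center} $(G_m)$
is one.

For $u<1$ there is nothing to prove. For $u\ge1$, Doob's inequality bounds the
probability in question by
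\[
  \frac{\E(G_M-A-B\sqrt u)_+}{B\sqrt u}
  \le\frac3{\sqrt u}\int_{\sqrt u}^\infty e^{-v^2}\,\mathrm dv\le3e^{-u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\zeta=\theta\kappa/8$ and $r=C_\theta(d/\kappa+\log(1/\delta)/\kappa^2)$. Each
estimate below holds once $C_\theta$ is large enough in terms of $\theta$. We have
$k\ge b$ and $n-k\ge b$. By~(F1) and~\eqref{eq:size}, with probability at least
$1-\delta/5$,
\begin{equation}\label{eq:signal}
  D_k\ge\kappa-\|\hat\mu_{0,k}-P\|-\|\hat\mu_{k,n}-Q\|\ge\kappa/2 .
\end{equation}
We show that, with probability at least $1-2\delta/5$,
\begin{equation}\label{eq:slope}
  G_m\le\zeta m\qquad\text{for all }r\le m\le n-k-b .
\end{equation}

\textbf{Step 1: Distant splits.}
Let $M=n-k-b$. By~\eqref{eq:center},
$G_M\le n(\|\hat\mu_{n-b,n}-Q\|+\|\hat\mu_{k,n}-Q\|)$. So by~(F1),
Lemma~\ref{lem:max} applies with $A=2C_0n\sqrt{d/b}$ and $B=2n/\sqrt b$. Take
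$u=\log(15/\delta)$. By~\eqref{eq:size}, $\max_{m\le M}G_m\le\zeta\theta n/4$ with
probability at least $1-\delta/5$. This gives~\eqref{eq:slope} for $m>(n-k)/4$.

\textbf{Step 2: Nearby splits.}
Let $1\le M\le(n-k)/2$, $j=k+M$ and $N=n-j$. Then $N\ge M$ and $N\ge\theta n/2$.
Condition on $X_1,\dots,X_k$. We apply Proposition~\ref{prop:key} with $m=M$,
taking $X_{k+1},\dots,X_j$ as the $Y$'s and $X_{j+1},\dots,X_n$ as the $Z$'s, and
with
\[
  R=\lceil1/\theta\rceil,\qquad\rho=\frac Nj,\qquad\alpha=\frac{Nn}{j(n-k)},\qquad
  a(h)=-\rho\sum_{i\le k}h(X_i).
\]
Both $\rho$ and $\alpha$ are at most $n/j\le R$. We have
\[
  \phi(h)=N(\hat\mu_{j,n}-\hat\mu_{0,j})h=\frac{Nn}j(\hat\mu_{j,n}-\hat\mu_{0,n})h,
  \qquad
  \chi(h)=(n-k)(\hat\mu_{j,n}-\hat\mu_{k,n})h .
\]
Thus $(\phi-\alpha\chi)(h)=\frac{Nn}j(\hat\mu_{k,n}-\hat\mu_{0,n})h$,
and~\eqref{eq:center} gives $G_M=(j/N)\Delta$, where $j/N\le2/\theta$. The bound of
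the proposition does not depend on $a$, so it also holds unconditionally. By
Lemma~\ref{lem:max} there is a $C_1$, depending only on $\theta$, with
\[
  \P\Big[\max_{m\le M}G_m>C_1\big(d+M\sqrt{d/n}+\sqrt{Mu}\big)\Big]\le3e^{-u}
  \qquad(u>0).
\]

Now let $M\ge r$ and $u=M\zeta^2/(6C_1)^2$. Then $C_1\sqrt{Mu}=\zeta M/6$. Also
$C_1d\le\zeta M/6$ because $M\ge C_\theta d/\kappa$, and $C_1\sqrt{d/n}\le\zeta/6$
by~\eqref{eq:size}. Hence $\max_{m\le M}G_m\le\zeta M/2$ holds for all powers of
two $M$ in $[r,(n-k)/2]$, except with probability at most
\[
  \sum_{l\ge0}3\exp\big(-2^l r\zeta^2/(6C_1)^2\big)\le\delta/5 .
\]
The last inequality uses $r\zeta^2\ge C_\theta\theta^2\log(1/\delta)/64$. For
$r\le m\le(n-k)/4$, choose the power of two with $m\le M<2m$. Then
$G_m\le\zeta M/2\le\zeta m$. This completes~\eqref{eq:slope}.

\textbf{Step 3: Application.}
With probability at least $1-\delta$, the statements~\eqref{eq:signal},
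\eqref{eq:slope} and the mirror image of~\eqref{eq:slope} all hold. Let
$0\le\gamma\le1/2$, and let $j=k+m>k$ be admissible with
$(j(n-j))^\gamma D_j\ge(k(n-k))^\gamma D_k$. Since $D_k>0$, this implies
$D_j\ge\sqrt{k/j}\,D_k$. Therefore
\[
  G_m\ge(\sqrt{jk}-k)D_k=\frac{\sqrt k}{\sqrt j+\sqrt k}\,mD_k
  \ge\frac{\sqrt\theta\,\kappa}{4}\,m>\zeta m .
\]
By~\eqref{eq:slope}, $m<r$. Splits to the left of $k$ are symmetric. The case
$\gamma=0$ is the unweighted statistic.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:precision}]
By Hoeffding's inequality, $\theta n\le k\le(1-\theta)n$ fails with probability at
most $2e^{-2n\theta^2}$. This is at most $\delta/3$ by~\eqref{eq:size}. Now apply
Theorem~\ref{thm:main} with $\delta/3$, and~\eqref{eq:convert} with
$u=\log(6/\delta)$.
\end{proof}

\subsection{A proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part~(a)]
Let $P$ be the point mass at $0$ and $Q=(1-\kappa)P+\kappa\,U[1,2]$, where $U[1,2]$
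is the uniform distribution. The supremum of $(Q-P)h$ is $\kappa$, and the interval
$[1,2]$ attains it. Let $y_m$ be the number of nonzero samples among
$X_{k+1},\dots,X_{k+m}$, and put
\[
  N=n-k,\qquad\hat\kappa=y_N/N,\qquad M=\lfloor s/\kappa\rfloor,\qquad
  r=\lfloor s/(6400\kappa)\rfloor .
\]
The split $k+M$ is admissible. Consider the events
\[
  y_M\le\kappa M-\tfrac12\sqrt s,\qquad
  \max_{m\le r}(\kappa m-y_m)\le\tfrac18\sqrt s,\qquad
  M|\hat\kappa-\kappa|\le\tfrac18\sqrt s .
\]
The binomial variable $y_M$ has variance at least $s/4$, and a standard normal
variable is below $-1$ with probability greater than $0.158$. By the Berry--Esseen
theorem, the first event has probability at least $0.15$ for $s\ge s_0$, where
$s_0\ge4$ is absolute. By Kolmogorov's inequality, the second fails with
probability at most $64\kappa r/s\le0.01$. By Chebyshev's inequality, the third
fails with probability at most $64s/(\kappa N)\le0.01$. So all three hold with
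probability at least $1/8$. Assume that they do, and that the nonzero samples are
distinct and lie in $(1,2)$, which is almost surely the case.

We have $y_M\le s-1$. So a union of at most $s$ rational intervals in $[1,2]$
contains all nonzero samples after $k+M$ and none of the earlier ones. Hence
\[
  D_{k+M}\ge\frac{y_N-y_M}{N-M}=\hat\kappa+\frac{M\hat\kappa-y_M}{N-M}
  \ge\hat\kappa+\frac{3\sqrt s}{8(N-M)} .
\]
Distinguishing $h(0)=0$ from $h(0)=1$ shows that, for every $j$, $D_j$ is at most
the larger of the fractions of nonzero samples in the two sub-windows. For $j\le k$
this gives $D_j\le\hat\kappa$. For $j=k+m$ with $m\le r$, the left fraction is at
most $s/k\le\kappa/2\le\hat\kappa$. The right fraction is
\[
  \hat\kappa+\frac{m\hat\kappa-y_m}{N-m}\le\hat\kappa+\frac{\sqrt s}{4(N-M)} .
\]
So $D_j<D_{k+M}$ for all $j\le k+r$, and every maximizer is at least $k+r+1$.
\end{proof}

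The other two parts use standard testing arguments, see~\cite[Chapter~2]{tsybakov}.

\begin{proof}[Proof of part~(b)]
Choose $h\in\Hy$ and points $x_0,x_1$ with $h(x_0)=0$ and $h(x_1)=1$. Let $P$ and
$Q$ be supported on these two points and give $x_1$ the masses $(1-\kappa)/2$ and
$(1+\kappa)/2$. Their Kullback--Leibler divergence is
$\kappa\log\frac{1+\kappa}{1-\kappa}<3\kappa^2$.

Let $l=\lfloor\log(1/(4\delta))/(3\kappa^2)\rfloor$. The assumptions give
$1\le l\le n/6$. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, they also give
$l\ge\log(1/\delta)/(18\kappa^2)$. The laws of the window for
$k=\lfloor n/2\rfloor$ and for $k=\lfloor n/2\rfloor+l$ have divergence less than
$3\kappa^2l$. No estimate is at distance less than $l/2$ from both positions. By
the Bretagnolle--Huber inequality, under one of the two laws the error is at least
$l/2$ with probability larger than $\frac14e^{-3\kappa^2l}\ge\delta$.
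\end{proof}

\begin{proof}[Proof of part~(c)]
Let $\X=\{0,1\}^{2^d}$, and let $\Hy$ consist of the $2^d$ coordinate maps. Its VC
dimension is at most $d$. Let $P$ be uniform, and let $Q_h$ have density
$1+2\kappa(2h-1)$ with respect to $P$. Then $(Q_h-P)h'$ equals $\kappa$ for $h'=h$
and zero otherwise.

Let $\mathbb M_k$ be the average over $h$ of $P^k\otimes Q_h^{n-k}$. The
coordinates are independent under $P$, so the chi-square divergence of $\mathbb M_k$
from $P^n$ is
\[
  2^{-d}\big((1+4\kappa^2)^{n-k}-1\big)\le2^{-d}(e^{d/4}-1)\le\tfrac14 .
\]
Hence $\mathbb M_k$ is within $1/4$ of $P^n$ in total variation. The mixtures for
$k=\lceil n/4\rceil$ and $k=\lfloor3n/4\rfloor$ are therefore within $1/2$ of each
other, while these positions differ by at least $n/4$. Under one of the two
mixtures, and so for one of the $Q_h$, the error is at least $n/8$ with probability
at least $1/4$.
\end{proof}

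\end{document}
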